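\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand\given[1][]{\:#1\vert\:}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tS}{\hat{\theta}^{\mathcal{S}}}
\newcommand{\tA}{\hat{\theta}^{\mathrm{tilt}}}
\newcommand{\tTR}{\hat{\theta}^{\mathrm{TR}}}

\begin{document}
\title{Target Robust Discriminant Analysis Beyond the Given Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A model fitted in a source domain is often put to use in a target domain where only unlabelled data can be collected. For linear and quadratic discriminant analysis, such data are known to allow an almost surely strict improvement in log-likelihood, but only on the samples that were used for adaptation. We construct a closed-form estimator that keeps this guarantee, with an explicit margin, and also strictly improves the expected log-likelihood of \emph{unseen} target data. One target sample suffices, and no relation between the domains is assumed. With $n$ source samples, $m$ target samples and $D$ features, we show that the largest expected improvement any estimator can guarantee is asymptotically $\frac{D}{2}\big(\frac1n-\frac1{n+m}\big)$. The original Target Robust estimator, in contrast, can be arbitrarily worse than the source model on unseen data.
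\keywords{Domain Adaptation \and Discriminant Analysis \and Generalization}
\end{abstract}

\section{Introduction}
In domain adaptation, a learner receives labelled data from a \emph{source domain} and unlabelled data from a \emph{target domain}, and is evaluated in the latter. Adaptation can do harm when it relies on a wrong assumption about how the domains are related. The Target Robust (TR) estimator of Kouw and Loog \cite{kouw2021target} needs no such assumption. Their main theorem says that, for continuous data and more target samples than features, TR discriminant analysis almost surely has a strictly smaller negative log-likelihood than the source model. This guarantee is transductive: it concerns the given target samples only. It also leaves open how large the improvement is.

\paragraph{}
We make the guarantee inductive and determine its size. Our estimator improves on the given samples almost surely, by an explicit margin, for any number of target samples. The same estimator lowers the \emph{population} target risk in expectation, by a positive amount that does not depend on the two distributions (Theorem~\ref{thm:main}). We then find the best possible guarantee of this kind, including its asymptotic constant (Theorem~\ref{thm:opt}). Lastly, we show that TR has no inductive guarantee, and that no estimator has a non-trivial one with probability 1. As in \cite{kouw2021target}, performance means log-likelihood throughout, not classification error.

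\section{Tilted Target Domain Estimator}\label{sec:tilt}
Features lie in $\mathbb{R}^D$ and labels in $\{1,\dots,K\}$. The source sample $\{(x_i,y_i)\}_{i=1}^n$, with $n>D$, is i.i.d.\ from $P_{\mathcal S}$. The target sample $\{(z_j,u_j)\}_{j=1}^m$, with $m\ge1$, is i.i.d.\ from $P_{\mathcal T}$ and independent of the source sample. The labels $u$ are not observed. We call $(P_{\mathcal S},P_{\mathcal T})$ \emph{admissible} if the source features have a Lebesgue density and the target features have finite second moments. The second condition is what makes the target risk of a Gaussian model finite.

For a joint density $p_\theta(x,k)$, the empirical and population target risks are
\[
\hat R(\theta\given z,u)\triangleq-\frac1m\sum_{j=1}^m\log p_\theta(z_j,u_j),\qquad R(\theta)\triangleq-\int\log p_\theta\,dP_{\mathcal T}.
\]
Given a source estimate $\tS$, define the worst-case gains
\[
f_\theta(x)\triangleq\min_k\log\frac{p_\theta(x,k)}{p_{\tS}(x,k)},\quad
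\hat G(\theta)\triangleq\frac1m\sum_{j=1}^m f_\theta(z_j),\quad
G(\theta)\triangleq\int f_\theta\,dP_{\mathcal T}.
\]
However the target domain is labelled, we have
\begin{equation}\label{eq:gains}
\hat R(\tS\given z,u)-\hat R(\theta\given z,u)\ge\hat G(\theta),\qquad R(\tS)-R(\theta)\ge G(\theta).
\end{equation}
In this notation, the estimator $\tTR$ of \cite{kouw2021target} is a maximizer of $\hat G$.

Let $\bar x$ and $\bar z$ be the sample means and $\mu_{\mathcal T}$ the target population mean. Let $S=\frac1n\sum_i(x_i-\bar x)(x_i-\bar x)^\top$, which is almost surely invertible. We write
\[
\tilde x\triangleq S^{-1/2}(x-\bar x),\qquad
\hat\Delta\triangleq|S^{-1/2}(\bar z-\bar x)|,\qquad
\Delta\triangleq|S^{-1/2}(\mu_{\mathcal T}-\bar x)|,
\]
where $|\cdot|$ is the Euclidean norm. We adapt by applying the same exponential tilt to every class:
\begin{equation}\label{eq:tilt}
p_{\tA}(x,k)\triangleq p_{\tS}(x,k)\,\exp\Big(\lambda^\top\tilde x+\frac{b}{2D}|\tilde x|^2-\psi(\lambda,b)\Big),
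\end{equation}
where $\psi$ normalizes the density. The exponent is then $f_{\tA}(x)$. With $\Pi_\tau$ the projection onto the ball of radius $\tau$ around the origin, we take
\begin{equation}\label{eq:est}
\lambda=\Pi_\tau\big(\eta\,S^{-1/2}(\bar z-\bar x)\big),\qquad b=\beta+c\,|\lambda|^2 .
\end{equation}
The parameters $\eta,\tau,c>0$ and $\beta\ge0$ are specified in Section~\ref{sec:da}.

\paragraph{}
A one-class calculation shows why this can work. In whitened coordinates, replace $\mathcal N(0,I)$ by $\mathcal N(\eta\bar z,(1+\eta^2/m)I)$. Averaged over the target sample, the population risk decreases by exactly
\[
\frac{\Delta^2}{2}\Big(1-\frac{(1-\eta)^2}{1+\eta^2/m}\Big)-\frac D2\log\Big(1+\frac{\eta^2}{m}\Big).
\]
The target covariance has dropped out, because widening the model pays for the noise in $\bar z$. The gain is of first order in $\eta$ and the cost of second order.

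Two more ingredients are needed. With several classes, $\psi$ is only controlled for small tilts, which is why we project. The first lemma bounds the effect of that projection.

\begin{lemma}\label{lem:clip}
Let $V$ be a random vector with mean $w$ and $\sigma^2=\E|V-w|^2<\infty$, and let $\lambda=\Pi_\tau(V)$. For $0\le\omega\le\frac12$ and $0<\epsilon\le\frac14$,
\[
w^\top\E\lambda-\omega|\E\lambda|^2\ \ge\ (1-\omega-\epsilon)\min\Big\{|w|^2,\frac{\tau|w|}{2}\Big\}-\frac{\sigma^2\,\E|\lambda|^2}{4\epsilon\tau^2}.
\]
\end{lemma}
\begin{proof}
Put $\delta^2=\sigma^2\E|\lambda|^2/\tau^2$. Suppose first that $|w|\le\tau$. Then $|V-\lambda|\le|V-w|\,1\{|V|>\tau\}$, and $\Pr(|V|>\tau)\le\E|\lambda|^2/\tau^2$. By Cauchy--Schwarz, $e=w-\E\lambda$ has $|e|\le\delta$. The left-hand side of the claim equals
\[
(1-\omega)|w|^2-(1-2\omega)w^\top e-\omega|e|^2\ \ge\ (1-\omega-\epsilon)|w|^2-\Big(\frac{1-2\omega}{4\epsilon}+\omega\Big)\delta^2 ,
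\]
and the last bracket is at most $1/(4\epsilon)$.

Now suppose that $|w|>\tau$. We have $|\lambda|^2\le\lambda^\top V$ and $\lambda^\top V=\min\{|V|^2,\tau|V|\}\ge\tau|V|-\tau^2/4$. Jensen's inequality gives
\[
\E\lambda^\top V-\omega|\E\lambda|^2\ge\tfrac34(1-\omega)\tau|w| .
\]
Also $\E\lambda^\top(V-w)\le\tau\delta\le\epsilon\tau|w|+\delta^2/(4\epsilon)$. Subtract, and use $\frac34(1-\omega)-\epsilon\ge\frac12(1-\omega-\epsilon)$. \qed
\end{proof}

We also need $\Delta$ to be large enough to cover the cost. The second lemma shows that the sampling error in $\bar x$ ensures this, even when the domains coincide.

\begin{lemma}\label{lem:hot}
Let $x_1,\dots,x_n$ be i.i.d.\ with a density, let $a\in\mathbb R^D$, and let $T=n(\bar x-a)^\top S^{-1}(\bar x-a)$.
\begin{enumerate}
\item[(a)] For every $n>D$, we have $\E\min\{T,10\sqrt{DT}\}\ge0.24\,D$.
\item[(b)] For every $L\ge1$ there is an $M$, depending only on $L$ and $D$, such that $\E\min\{T,M\}\ge D(1-2/L)$ whenever $n\ge4LD$.
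\end{enumerate}
\end{lemma}
\begin{proof}
(a) Draw $n$ independent pairs $(x_i',x_i'')$ of independent source points, and let a fair sign $s_i$ choose $x_i$ from the $i$-th pair. Let $W$ be the scatter matrix of all $2n$ points around their mean. Since $nS\preceq W$,
\[
T\ge|e+\xi|^2,\qquad \xi=\sum_i s_ib_i,\qquad b_i=\tfrac12W^{-1/2}(x_i'-x_i''),
\]
where $e$ does not depend on the signs.

Put $\sigma^2=\sum_i|b_i|^2$. The within-pair scatter is at most $W$, so $\sigma^2\le D/2$. The sum of $|W^{-1/2}(x-x')|^2$ over all $n(2n-1)$ pairs of points equals $2nD$. By exchangeability, $\E\sigma^2=\frac n4\cdot\frac{2D}{2n-1}\ge D/4$.

The function $h(r)=r^2-(r-5\sqrt D)_+^2$ is convex and increasing on $[0,\infty)$, and
\[
r^2-\frac{r^4}{400D}\le h(r)\le\min\{r^2,10\sqrt D\,r\}.
\]
Condition on the $2n$ points. Symmetry and convexity give $\E h(|e+\xi|)\ge\E h(|\xi|)$. Moreover, $\E|\xi|^2=\sigma^2$ and $\E|\xi|^4\le3\sigma^4\le\frac32D\sigma^2$. Averaging over the points, $\E h(\sqrt T)\ge(1-\frac3{800})\frac D4\ge0.24D$.

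\smallskip\noindent
(b) Put $w_i=x_i-a$ and let $w$ be a generic copy. Conditioning $w$ on a large ball changes $\E\min\{T,M\}$ by arbitrarily little, so we may assume that $w$ is bounded.

\emph{Normalization.} There is a $\delta>0$ with $\Pr(|v^\top w|>\delta)\ge\frac12$ for all unit vectors $v$. For a positive definite $A$ with largest eigenvalue $t$,
\[
n\,\E\log(1+w^\top Aw)-L\log\det A\ \ge\ 2LD\log(1+\delta^2t)-L\log\det A .
\]
The left-hand side therefore has compact sublevel sets. At a minimizer, its gradient $n\E[ww^\top/(1+w^\top Aw)]-LA^{-1}$ vanishes. Replacing $w$ by $A^{1/2}w$ does not change $T$, so we may assume
\begin{equation}\label{eq:norm}
n\,\E\frac{ww^\top}{1+|w|^2}=LI .
\end{equation}
Now let $W=\sum_iw_iw_i^\top$ and $H_{ij}=w_i^\top(I+W)^{-1}w_j$. Since $nS\preceq I+W$, we have $T\ge Q\triangleq\sum_{i,j}H_{ij}$.

\emph{Off-diagonal terms.} Condition on $w_3,\dots,w_n$. The two vectors $v_i=(I+\sum_{j\ge3}w_jw_j^\top)^{-1/2}w_i$, $i=1,2$, are then i.i.d. By the Woodbury identity,
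\[
H_{12}=\frac{v_1^\top v_2}{(1+|v_1|^2)(1+|v_2|^2)-(v_1^\top v_2)^2}
=\sum_{l\ge0}\frac{(v_1^\top v_2)^{2l+1}}{[(1+|v_1|^2)(1+|v_2|^2)]^{l+1}} .
\]
The terms share a sign and $|H_{12}|\le1$, so we can take expectations termwise. The $l$-th expectation is the squared norm of the tensor $\E[v_1^{\otimes(2l+1)}/(1+|v_1|^2)^{l+1}]$. Hence $\E H_{12}\ge0$.

\emph{Diagonal terms.} Let $t=\E\tr(I+W)^{-1}$, so that $\sum_i\E H_{ii}=D-t$. The matrix $B=(I+W-w_1w_1^\top)^{-1}$ is independent of $w_1$, and $(I+W)^{-1}\preceq B\preceq I$. By the Sherman--Morrison formula and \eqref{eq:norm},
\[
D-t=n\,\E\frac{w_1^\top Bw_1}{1+w_1^\top Bw_1}\ge n\,\E\frac{w_1^\top Bw_1}{1+|w_1|^2}=L\,\E\tr B\ge Lt .
\]
It follows that $\E Q\ge D(1-1/L)$.

\emph{Truncation.} By \eqref{eq:norm}, $n\E\min\{|w|^2,1\}\le\Lambda\triangleq2LD$. Define
\[
w_i^\circ=w_i1\{|w_i|\le1\},\quad e=n\E w_1^\circ,\quad \xi=\sum_iw_i^\circ-e,\quad N=\#\{i:|w_i|>1\}.
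\]
Since $n\ge2\Lambda$, we have $\Pr(N=0)\ge(1-\Lambda/n)^n\ge p\triangleq4^{-\Lambda}$. By Markov's inequality, $|\xi|^2+\sum_i|w_i^\circ|^2$ exceeds $C\triangleq4\Lambda/p$ with probability at most $p/2$. So $Q\ge(|e|-\sqrt C)_+^2/(1+C)$ with probability at least $p/2$. Consequently there is an $e_0=e_0(L,D)$ such that $|e|>e_0$ and $M\ge2D/p$ imply $\E\min\{Q,M\}\ge D$.

It remains to treat $|e|\le e_0$. The matrix $(H_{ij})$ has norm at most $1$, so the triangle inequality gives $\sqrt Q\le\sqrt N+|\xi|+e_0$. Here $\E N^2\le\Lambda+\Lambda^2$ and $\E|\xi|^4\le3\Lambda^2+4\Lambda$. Thus $\E Q^2$ is bounded in terms of $L$ and $D$. The claim follows from $\min\{Q,M\}\ge Q-Q^2/M$ with $M$ large. \qed
\end{proof}

\section{Discriminant Analyses}\label{sec:da}
Let $p_\theta(x,k)=\pi_k\,\mathcal N(x\given\mu_k,\Sigma_k)$. For quadratic discriminant analysis (QDA), the parameter space $\Theta$ contains all positive priors, all means and all positive definite covariance matrices. For linear discriminant analysis (LDA), the $\Sigma_k$ are equal. All results below hold for both.

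To speak of expected risk, we must also define the source estimate for samples in which, say, a class is missing. Fix an integer $\nu\ge1$ with $K\nu\le n$. Let $\tS$ be the maximum likelihood estimate if that exists in $\Theta$ and every class has at least $\nu$ samples. Otherwise, use $\pi_k=1/K$, $\mu_k=\bar x$ and $\Sigma_k=S$. With $\nu=1$ for LDA and $\nu=D+1$ for QDA, this is ordinary maximum likelihood whenever that is defined. In either case, the law of total covariance shows that
\begin{equation}\label{eq:source}
p_{\tS}\text{ has feature mean }\bar x\text{ and covariance }S,\qquad \pi_*\triangleq\min_k\hat\pi^{\mathcal S}_k\ge\nu/n .
\end{equation}
Our improvement guarantees use nothing about $\tS$ other than \eqref{eq:source}.

\begin{lemma}\label{lem:psi}
Let $0<\rho\le0.3$, $b\ge0$ and $|\lambda|^2+b\le\rho^2\pi_*$. Then \eqref{eq:tilt} defines an element of $\Theta$, and
\[
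\psi(\lambda,b)\le\frac{\kappa(\rho)}2\big(|\lambda|^2+b\big),\qquad\kappa(\rho)\triangleq\frac{1+\rho}{1-\rho-\rho^2/2}\le2 .
\]
\end{lemma}
\begin{proof}
Let $(\pi_k,\mu_k,\Sigma_k)$ be the source parameters in whitened coordinates, and let $h=b/D$. For class $k$, put
\[
a_k=\lambda^\top\mu_k,\quad A=\lambda^\top\Sigma_k\lambda,\quad B=h|\mu_k|^2,\quad C=h\tr\Sigma_k,\quad s_k=a_k^2+A+B+C .
\]
By \eqref{eq:source}, $\sum_k\pi_ka_k=0$ and $\sum_k\pi_ks_k=|\lambda|^2+b$. In particular $s_k\le\rho^2$, and $\Sigma_k^{-1}-hI\succeq(1-C)\Sigma_k^{-1}\succ0$. Completing the square gives the tilted parameters
\begin{equation}\label{eq:closed}
\Sigma_k'=(\Sigma_k^{-1}-hI)^{-1},\qquad\mu_k'=\Sigma_k'(\Sigma_k^{-1}\mu_k+\lambda),\qquad\pi_k'=\pi_ke^{\psi_k-\psi},
\end{equation}
where $e^\psi=\sum_k\pi_ke^{\psi_k}$ and
\[
2\psi_k=2a_k+B+(\lambda+h\mu_k)^\top\Sigma_k'(\lambda+h\mu_k)-\log\det(I-h\Sigma_k).
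\]
Equal covariance matrices remain equal, so the tilt lies in $\Theta$.

Using $h^2\mu_k^\top\Sigma_k\mu_k\le BC$, and then $2\sqrt{AB}\le A+B$ and $\sqrt C\le\rho$, we get
\[
2(\psi_k-a_k)\le B+\frac{(\sqrt A+\sqrt{BC})^2+C}{1-C}=\frac{A+B+C+2\sqrt{ABC}}{1-C}\le\frac{s_k-a_k^2}{1-\rho}.
\]
As $|a_k|\le\rho$, we have $a_k-a_k^2/(2-2\rho)\le\log(1+a_k)$. With $t=s_k/(2-2\rho)<1$,
\[
e^{\psi_k}\le(1+a_k)e^t\le1+a_k+(1+\rho)\frac t{1-t}\le1+a_k+\frac{\kappa(\rho)}2s_k .
\]
Average over $k$ with weights $\pi_k$ and take the logarithm. \qed
\end{proof}

We can now extend the one-class calculation to any number of classes. Write $\E_z$ for the expectation over the target sample, with the source sample fixed.

\begin{lemma}\label{lem:cond}
Let $0<\rho\le0.3$, $0<\epsilon\le\frac14$, $\kappa\ge\kappa(\rho)$, $\kappa'=(1+c)\kappa$ and $\zeta=\eta^2D/m$. Suppose the parameters in \eqref{eq:est} do not depend on the target sample, and
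\begin{equation}\label{eq:cond}
(1+c)\tau^2+\beta\le\rho^2\pi_*,\qquad\eta\kappa'\le1,\qquad\eta D\le\epsilon c\,m\tau^2 .
\end{equation}
Put $\Gamma=(1-\eta\kappa'/2-\epsilon)\min\{\eta\Delta^2,\tau\Delta/2\}$. Then
\[
\E_zG(\tA)\ \ge\ \begin{cases}\Gamma-\kappa'^2\zeta/(4c)&\text{if }\beta=0,\\ \Gamma-\kappa'^2\zeta/2&\text{if }\beta=\kappa'\zeta.\end{cases}
\]
\end{lemma}
\begin{proof}
Let the whitened target features have mean $\mu$, so that $|\mu|=\Delta$, and a covariance matrix with trace $vD$. The argument of $\Pi_\tau$ in \eqref{eq:est} has mean $\eta\mu$ and total variance $v\zeta$. Since $\Pi_\tau$ is $1$-Lipschitz, $s\triangleq\E_z|\lambda-\E_z\lambda|^2\le v\zeta$. By \eqref{eq:tilt} and Lemma~\ref{lem:psi},
\[
\E_zG(\tA)\ge\mu^\top\E_z\lambda-\frac{\kappa'}2|\E_z\lambda|^2-\frac{\kappa'}2s+\frac{cv}2\E_z|\lambda|^2+\frac\beta2(v-\kappa).
\]
Apply Lemma~\ref{lem:clip} with $\omega=\eta\kappa'/2$ and divide by $\eta$. By the last condition in \eqref{eq:cond}, the first two terms sum to at least $\Gamma-\frac{cv}4\E_z|\lambda|^2$. As $\E_z|\lambda|^2\ge s$,
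\[
\E_zG(\tA)\ge\Gamma-s\Big(\frac{\kappa'}2-\frac{cv}4\Big)+\frac\beta2(v-\kappa).
\]
For $\beta=0$, use $s\le v\zeta$ and $v(\kappa'/2-cv/4)_+\le\kappa'^2/(4c)$. For $\beta=\kappa'\zeta$, use $\kappa's\le\beta v$ and $\kappa\le\kappa'$. \qed
\end{proof}

Under these conditions, $f_{\tA}\ge-D/(2c)-1$ everywhere. The expected gains below are therefore well defined in $(-\infty,\infty]$, even when the expected risk of the source estimate is infinite.

\subsection{Performance Improvement Guarantee}
Let $\bar\nu=\min\{\nu,D\}$, so that $\bar\nu=D$ for ordinary QDA. We choose
\begin{equation}\label{eq:tuning}
\eta=\min\Big\{\frac18,\ \frac{\bar\nu}{100D}\cdot\frac{m}{\sqrt{n(n+m)}}\Big\},\qquad\tau=\frac{\sqrt{\pi_*}}5,\qquad c=1,\qquad\beta=0 .
\end{equation}

\begin{theorem}\label{thm:main}
For every admissible pair of domains and every $m\ge1$, the estimator $\tA$ with parameters \eqref{eq:tuning} has the following properties.
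\begin{enumerate}
\item[(i)] Almost surely, for all labellings $u$ of the given samples,
\[
\hat R(\tS\given z,u)-\hat R(\tA\given z,u)\ \ge\ \tfrac34\min\{\eta\hat\Delta^2,\tau\hat\Delta\}\ >\ 0 .
\]
\item[(ii)] For almost every source sample,
\[
\E_z\big[R(\tS)-R(\tA)\big]\ \ge\ \frac12\min\Big\{\eta\Delta^2,\frac{\tau\Delta}2\Big\}-\frac{\bar\nu}{2500}\Big(\frac1n-\frac1{n+m}\Big).
\]
\item[(iii)] Averaged over both samples,
\[
\E\big[R(\tS)-R(\tA)\big]\ \ge\ \frac{\bar\nu}{1250}\Big(\frac1n-\frac1{n+m}\Big)\ >\ 0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:gains}, it suffices to prove the bounds for $\hat G$ and $G$. Take $\rho=0.3$, $\kappa=2$, $\kappa'=4$ and $\epsilon=\frac14$. The conditions \eqref{eq:cond} hold, because $2\tau^2=0.08\pi_*$, $\eta\le\frac18$ and $\eta D\le m\bar\nu/(100n)\le m\tau^2/4$.

(i) We have $|\lambda|=\min\{\eta\hat\Delta,\tau\}$. By Lemma~\ref{lem:psi},
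\[
\hat G(\tA)\ge|\lambda|\hat\Delta-2|\lambda|^2\ge(1-2\eta)|\lambda|\hat\Delta\ge\tfrac34|\lambda|\hat\Delta .
\]
Since $\bar x$ has a density and is independent of $\bar z$, almost surely $\hat\Delta>0$.

(ii) Put $g=\frac1n-\frac1{n+m}=\frac{m}{n(n+m)}$. In Lemma~\ref{lem:cond}, the leading factor of $\Gamma$ is $\frac34-2\eta\ge\frac12$. The cost is $4\eta^2D/m\le4\bar\nu^2g/(10^4D)\le\bar\nu g/2500$.

(iii) Let $\eta_0=\bar\nu ng/(100D)$ and $T=n\Delta^2$. Then $\eta\ge\eta_0$, and $\tau\sqrt n/(2\eta_0)\ge10D/\sqrt{\bar\nu}\ge10\sqrt D$. By Lemma~\ref{lem:hot}(a),
\[
\frac12\,\E\min\Big\{\eta\Delta^2,\frac{\tau\Delta}2\Big\}\ge\frac{\eta_0}{2n}\,\E\min\{T,10\sqrt{DT}\}\ge\frac{3\bar\nu g}{2500}.
\]
Subtracting the cost in (ii) completes the proof. \qed
\end{proof}

A maximizer of $\hat G$ satisfies $\hat G(\tTR)\ge\hat G(\tA)$. The margin in (i) therefore holds for TR as well, which recovers Theorem~1 of \cite{kouw2021target} in quantitative form.

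\subsection{Optimal Improvement}
The largest expected improvement that can be guaranteed is
\[
\mathcal V_{n,m}\triangleq\sup_{\hat\theta}\ \inf_{P_{\mathcal S},P_{\mathcal T}}\ \E\big[R(\tS)-R(\hat\theta)\big].
\]
The supremum is over all measurable $\Theta$-valued functions of $(x,y,z)$, and the infimum is over all admissible pairs. An undefined expectation counts as $-\infty$.

\begin{theorem}\label{thm:opt}
Fix $D$ and $K$, and let $n\to\infty$ with $\nu\to\infty$ and $\nu/n\to0$. If $m/n\to r\in(0,\infty]$, then
\[
\mathcal V_{n,m}=\big(1+o(1)\big)\,\frac D2\Big(\frac1n-\frac1{n+m}\Big).
\]
The lower bound is attained by an estimator of the form \eqref{eq:est}, and it holds uniformly over all $m\ge1$.
\end{theorem}

The same amount is gained by estimating a Gaussian mean from $n+m$ identically distributed samples instead of $n$. Here it is available without Gaussianity and without any relation between the domains.

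\begin{proof}
\emph{Lower bound.} Let $\gamma=m/(n+m)$ and $\epsilon=(4D/\nu)^{1/4}\to0$. Take $\rho=c=\epsilon$ and $\kappa=\kappa(\epsilon)$, so that $\kappa'\to1$, and set
\[
\eta=\gamma/\kappa',\qquad\tau^2=D/(\epsilon^2n),\qquad\beta=\kappa'\eta^2D/m .
\]
Then $\beta\le D/n\le\tau^2$, $\rho^2\pi_*\ge4\tau^2$ and $\eta D/m\le D/n=\epsilon c\tau^2$. So \eqref{eq:cond} holds once $\epsilon\le\frac14$. Since $\eta\le1$, we have $\min\{\eta\Delta^2,\tau\Delta/2\}\ge\eta\min\{\Delta^2,\tau^2/4\}$. Using $\gamma^2/m=\gamma(1-\gamma)/n$, Lemma~\ref{lem:cond} gives
\[
\E\,G(\tA)\ge\Big(1-\frac\gamma2-\epsilon\Big)\frac{\gamma}{\kappa'n}\,\E\min\Big\{n\Delta^2,\frac{D}{4\epsilon^2}\Big\}-\frac{\gamma(1-\gamma)D}{2n}.
\]
By Lemma~\ref{lem:hot}(b), the expectation on the right is at least $D-o(1)$, uniformly over admissible pairs. The bound is therefore at least $(1-o(1))\gamma D/(2n)$, uniformly in $m$.

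\smallskip\noindent
\emph{Upper bound.} Fix $\sigma^2>1$, and let $\theta_0$ have $\pi_k=1/K$, $\mu_k=0$ and $\Sigma_k=\sigma^2I$. For $\theta$ near $\theta_0$, take $P_{\mathcal S}=p_\theta$. We construct a target whose samples reveal only the overall mean $\bar\mu=\sum_k\pi_k\mu_k$.

Put $e_k=\mu_k-\bar\mu$. Draw $\xi\sim\mathcal N(0,I)$, and give the point $\bar\mu+\xi$ label $k$ with probability
\[
\pi_k\big(1+e_k^\top\operatorname{sign}(\xi)/\E|\xi_1|\big).
\]
These numbers sum to one, and they are positive for $\theta$ near $\theta_0$. By symmetry, class $k$ has prior $\pi_k$, mean $\mu_k$ and covariance $C_k=I-e_ke_k^\top\prec\Sigma_k$. Let $P_{\mathcal T}$ follow this distribution with probability $1-\delta$. With probability $\delta$, let it follow the Gaussian model with parameters $(\pi_k,\mu_k,C_k+(\Sigma_k-C_k)/\delta)$.

The class priors, means and covariances of $P_{\mathcal T}$ are those of $p_\theta$. Hence $R(\theta')-R(\theta)=\KL(\theta\|\theta')$ for all $\theta'\in\Theta$, where $\KL$ is the Kullback--Leibler divergence between the joint densities. With probability $(1-\delta)^m$, the second component is never sampled. As $\KL\ge0$, letting $\delta\to0$ gives, for every estimator,
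\begin{equation}\label{eq:reduce}
\inf_{P_{\mathcal S},P_{\mathcal T}}\E\big[R(\tS)-R(\hat\theta)\big]\le\E_\theta\KL(\theta\|\tS)-\E_\theta\KL(\theta\|\hat\theta).
\end{equation}
Under $\E_\theta$, the data are $n$ draws from $p_\theta$ and $m$ draws from $\mathcal N(\bar\mu,I)$.

\emph{The first term of \eqref{eq:reduce}.} Condition on class counts $n_k\ge\nu$. Then $\hat\mu_k\sim\mathcal N(\mu_k,\Sigma_k/n_k)$, and $N\hat\Sigma_k$ is an independent Wishart matrix with $l$ degrees of freedom. Here $(N,l)=(n_k,n_k-1)$ for QDA and $(N,l)=(n,n-K)$ for LDA. Twice the expected divergence for class $k$ equals
\[
\frac{ND(1+1/n_k)}{l-D-1}-D+\sum_{i=1}^D\E\log\frac{\chi^2_{l-i+1}}N=\frac D{n_k}+\frac{D(D+1)}{2N}+O(n_k^{-2}).
\]
The proportions $n_k/n$ concentrate around $\pi_k$ with exponential tails. The divergence between the priors is at most $\log n$, and by Taylor expansion its mean is $(K-1+o(1))/(2n)$.

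The event that some $n_k<\nu$ has exponentially small probability. Given such counts, the expected divergence stays bounded. Indeed, $\log\det S\le\tr S$, and $nS$ dominates the Wishart scatter matrix of the largest class, which is independent of $\bar x$. With $d=\dim\Theta$, we conclude that uniformly near $\theta_0$,
\begin{equation}\label{eq:srisk}
n\,\E_\theta\KL(\theta\|\tS)\to d/2 .
\end{equation}

\emph{The second term of \eqref{eq:reduce}.} The model is a regular exponential family. From here on, let $\theta$ denote its mean parameter, and let $J$ be the Fisher information at $\theta_0$. The feature vector is a linear function $A$ of the sufficient statistic, whose covariance is $J^{-1}$. So $\bar\mu=A\theta$ and $AJ^{-1}A^\top=\sigma^2I$. For $r<\infty$, the experiments indexed by $\theta_h=\theta_0+h/\sqrt n$ are locally asymptotically normal, with information $J_r=J+rA^\top A$.

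For such experiments, the local asymptotic minimax theorem \cite[Theorem 3.11.5]{vdvw} gives the following. For every sequence of estimators and every continuous, symmetric, quasi-convex loss $\ell\ge0$,
\[
\sup_{F\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in F}\ \E_{\theta_h}\ell\big(\sqrt n(\hat\theta-\theta_h)\big)\ \ge\ \E\,\ell\big(\mathcal N(0,J_r^{-1})\big).
\]
Take $\ell(t)=\min\{\alpha\,t^\top Jt/2,M\}$ with $0<\alpha<1$. The divergence is locally quadratic with Hessian $J$. By convexity in the natural parameter of $\theta'$, the divergence $\KL(\theta_h\|\theta')$ is also bounded away from zero for $\theta'$ outside any fixed neighbourhood of $\theta_0$, once $n$ is large. Thus $n\KL(\theta_h\|\theta')\ge\ell(\sqrt n(\theta'-\theta_h))$ for all $\theta'\in\Theta$, all $h\in F$ and all large $n$.

As $\alpha\to1$ and $M\to\infty$, the minimax bound tends to
\[
\tfrac12\tr(JJ_r^{-1})=\frac12\Big(d-D+\frac D{1+r\sigma^2}\Big).
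\]
Together with \eqref{eq:reduce} and \eqref{eq:srisk}, this yields $\limsup n\mathcal V_{n,m}\le\frac D2\cdot\frac{r\sigma^2}{1+r\sigma^2}$. Now let $\sigma^2\to1$.

For $r=\infty$, restrict $h$ to the kernel of $A$. The law of the target sample then does not depend on $h$, and projecting $\hat\theta-\theta_0$ onto this kernel, $J$-orthogonally, does not increase $\ell$. The minimax bound becomes $(d-D)/2$, so $\limsup n\mathcal V_{n,m}\le D/2$. \qed
\end{proof}

\subsection{Large Target Samples}
The step in \eqref{eq:tuning} is cautious, because it has to succeed for the hardest pair of domains. When target data are plentiful, it can be combined with a much larger, class-specific adaptation. Let $\Theta^+$ contain the parameters with $\Sigma_k\succ\hat\Sigma_k^{\mathcal S}$ for all $k$. Their priors and means are unrestricted.

\begin{corollary}\label{cor:large}
For each $\alpha\in(0,1)$, there is an estimator $\hat\theta$ that satisfies (i) and (iii) of Theorem~\ref{thm:main} with the margins multiplied by $\alpha/2$. In addition, for a fixed source sample and $m\to\infty$,
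\[
G(\hat\theta)\ge(1-\alpha)\sup_{\theta\in\Theta^+}G(\theta)-o_P(1).
\]
\end{corollary}
\begin{proof}
Let $g$ be the margin in (iii), $B=m^{1/4}$ and $\delta=\alpha g/(2B)$. Fix a dense sequence $\theta_1,\theta_2,\dots$ in $\Theta$. Give each $\theta_i$ with $i\le m$ and $\inf f_{\theta_i}\ge-B$ the score
\[
\frac1m\sum_{j=1}^m\min\{f_{\theta_i}(z_j),B\}-B\sqrt{2\log(m/\delta)/m}.
\]
Give $\tS$ the score $0$, and let $\theta'$ have the highest score. Then $\hat G(\theta')\ge0$ and $G(\theta')\ge-B$. By Hoeffding's inequality, with probability at least $1-\delta$ no score exceeds the corresponding value of $G$. Hence $\E\,G(\theta')\ge-B\delta=-\alpha g/2$.

Let $p_{\hat\theta}\propto p_{\tA}^{\alpha}\,p_{\theta'}^{1-\alpha}$, which lies in the model. Its normalizing constant is at most $1$ by H\"older's inequality, so $f_{\hat\theta}\ge\alpha f_{\tA}+(1-\alpha)f_{\theta'}$. The bounds on $\hat G$ and $G$ in the proof of Theorem~\ref{thm:main} now give both margins.

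For $\theta_i\in\Theta^+$, the function $f_{\theta_i}$ is bounded below. So $\theta_i$ is eventually scored, and its score tends to $G(\theta_i)$ by the law of large numbers. Since $G$ is continuous and $\Theta^+$ is open, $G(\theta')\ge\sup_{\Theta^+}G-o_P(1)$. Lastly, the calculation for (i) gives $G(\tA)\ge-\tau|S^{-1/2}(\bar z-\mu_{\mathcal T})|$, and this bound tends to $0$. \qed
\end{proof}

\section{Counterexamples}
Theorem~\ref{thm:main} departs from \cite{kouw2021target} in two ways: it uses another estimator, and its inductive part holds in expectation. Both changes are necessary.

\begin{proposition}\label{prop:tr}
Fix $m>D$ and any source estimate. There is a sequence of continuous target distributions along which $R(\tS)$ is bounded, while $\E_zR(\tTR)\to\infty$.
\end{proposition}
\begin{proof}
Let the labels be uniform and independent of the features. Let the features be $\mathcal N(0,I)$ with probability $1/(2m)$, and otherwise uniform on the ball of radius $\epsilon$ around the origin. As $\epsilon\to0$, the risk $R(\tS)$ stays bounded. The target covariance is at least $I/(2m)$. So if $t_{ki}$ are the eigenvalues of $\Sigma_k$,
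\[
R(\theta)\ge\frac1{2K}\sum_{k,i}\Big(\log t_{ki}+\frac1{2m\,t_{ki}}\Big).
\]
Each term is bounded below, and tends to infinity as $t_{ki}\to0$.

For every $k$, the gain $\hat G(\theta)$ is at most $\frac1m\sum_j\log p_\theta(z_j,k)$ plus a constant. Since $m>D$, its superlevel sets are almost surely compact, so $\tTR$ exists. Tilting $p_{\tTR}$ by $e^{t|x|^2}$, for small $t$ of either sign, changes $\hat G$ by
\[
\frac tm\sum_j|z_j|^2-\log\sum_k\int e^{t|x|^2}p_{\tTR}(x,k)\,dx .
\]
The derivative at $t=0$ must vanish, so the mean of $|x|^2$ under $p_{\tTR}$ is $\frac1m\sum_j|z_j|^2$. With probability at least $\frac12$, all $z_j$ lie in the small ball. Some class then has $\tr\Sigma_k\le\epsilon^2$, and the claim follows. \qed
\end{proof}

\begin{proposition}
Suppose an estimator satisfies $R(\hat\theta)\le R(\tS)$ almost surely for every admissible pair. Then $\hat\theta=\tS$ almost surely whenever the target features have a density.
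\end{proposition}
\begin{proof}
Fix $P_{\mathcal S}$, and take $P_{\mathcal T}=p_\theta$ for $\theta$ in a countable dense subset of $\Theta$. These targets have positive densities. For almost every source sample and Lebesgue-almost every $z$, we therefore have $\KL(\theta\|\hat\theta)\le\KL(\theta\|\tS)$ for all these $\theta$ at once. Let $\theta\to\tS$. \qed
\end{proof}

\section{Discussion}
A tilt that is common to all classes leaves the posterior, and hence the decision rule, unchanged. This reflects a limitation of every guarantee against worst-case labels. We can split
\[
f_\theta(x)=\log\frac{p_\theta(x)}{p_{\tS}(x)}+\min_k\log\frac{p_\theta(k\given x)}{p_{\tS}(k\given x)},
\]
and the last term is never positive. All worst-case gain, including that of TR, thus comes from a better model of the target features.

The estimator is given in closed form by \eqref{eq:est} and \eqref{eq:closed}. It uses only the source parameters, the sample sizes and the target sample mean. We have not optimized the constants in Theorem~\ref{thm:main}, and we report no experiments. The estimator that attains the sharp constant in Theorem~\ref{thm:opt} has $\beta>0$, so it need not improve on the given samples. We do not know whether one estimator can do both.

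\subsection{Related Work}
Comparing with a baseline under the least favourable labelling is the principle behind Loog's contrastive pessimistic likelihood \cite{loog2016contrastive}, which strictly improves semi-supervised LDA on the training set. Kouw and Loog brought it to domain adaptation \cite{kouw2017target,kouw2021target}. They point out in \cite{kouw2017target} that their guarantee need not extend to new target samples, and we know of no later result that supplies such an extension. The label-free moment identities in \eqref{eq:source} were exploited earlier in \cite{loog2014moment}. Our remark on posteriors is in the spirit of the impossibility results of Krijthe and Loog \cite{krijthe2018}.

Even without domain shift, more data can increase the expected negative log-likelihood of a maximum likelihood fit \cite{loog2019monotone}. Sellke and Yin \cite{sellke2025} show that this does not happen for a well-specified Gaussian. Theorem~\ref{thm:main} concerns a different estimator, and allows misspecification, missing labels and arbitrary shift.

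Widening a Gaussian to lower its predictive risk is a known device \cite{fourdrinier2011}. Closest to our use of it is the work of Mourtada and Ga\"iffas \cite{mourtada2022}, in which a wider Gaussian removes the dependence of the excess risk on the true covariance in a location model. The one-class calculation in Section~\ref{sec:tilt} adapts that cancellation.

In Lemma~\ref{lem:hot}, the use of random signs for a self-normalized sum goes back to Efron \cite{efron1969}, and \eqref{eq:norm} is the equation of a multivariate $t$ scatter functional \cite{kent1991}. Moments of self-normalized sums are studied in \cite{gine1997} and, for vectors, in \cite{wang2026}. We claim no priority for the untruncated first-moment bound. Our application needs the truncated bounds, uniformly over distributions.

\section{Conclusion}
Unlabelled target data can improve the log-likelihood of LDA and QDA both on the given samples, almost surely, and on the target population, in expectation. This requires only one target sample and no assumption linking the domains. The best expected improvement that can be guaranteed is asymptotically $\frac D2\big(\frac1n-\frac1{n+m}\big)$, and an exponential tilt of the source model attains it.

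\end{document}
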